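\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\begin{document}
\title[On a Fixed Point Estimator of the Drift in Fractional SDE]{On a Fixed Point Estimator of the Drift Function in Fractional SDE: a Counterexample and a Corrected Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of arXiv:2307.04949 is an $\mathbb L^2$-error bound on a fixed point estimator of $b_0$, built from independent copies of the stationary solution of $dX_t=b_0(X_t)dt+\sigma dB_t$, where $B$ is a fractional Brownian motion with $H>1/2$. We show that this theorem is false as stated: the estimator converges to $0$ instead of $b_0$. We determine exactly when the stated inequality holds. We then prove a corrected version, in which $X_0$ is independent of $B$. The proofs rest on Gr\"onwall's lemma and Taylor's formula, and use no Malliavin calculus.
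\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{s_intro}
Let $X$ solve
\begin{equation}\label{sde}
X_t=X_0+\int_0^tb_0(X_s)ds+\sigma B_t\textrm{ $;$ }t\in[0,1].
\end{equation}
Here $B$ is a fractional Brownian motion with Hurst index $H\in(1/2,1)$, $\sigma\neq0$, the function $b_0\in C^1(\mathbb R)$ has a bounded derivative, and $X_0$ is square integrable with a known density $f$. The goal is to recover $b_0$ on $I=[\ell,\mathtt r]$, $\ell<\mathtt r$, from independent copies $X^1,\dots,X^N$ of $X$ recorded up to a time $T\in(0,1]$.

For a single long path, Comte and Marie \cite{CM19} (Proposition 3.3) showed that the Nadaraya--Watson estimator based on the pathwise integral tends to $0$. They therefore use Skorokhod's integral, as they do in \cite{CM21} for independent copies. Since that integral cannot be evaluated from the data, Marie \cite{M1} introduced a fixed point approximation in a parametric model. The method was developed further by Amorino, Nourdin and Shevchenko \cite{ANS} and by Amorino, Coutin and Marie \cite{ACM}. Its nonparametric form, due to Marie \cite{M}, is the subject of this note. All references to \cite{M} are to its arXiv version.

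Let $(\varphi_j)_{j\geqslant1}$ be orthonormal in $\mathbb L^2(I,dx)$, each $\varphi_j$ having a bounded derivative on $I$. Functions on $I$, and their derivatives, are extended by $0$ outside $I$. Fix $\mathfrak c>\|b_0'\|_\infty$, and let $\mathcal A_{\mathfrak c}$ be the set of differentiable functions $\psi$, on $I$ or on $\mathbb R$, with $\|\psi'\|_\infty\leqslant\mathfrak c$. The map studied in \cite{M} is
\begin{displaymath}
\Phi_m(\psi):=\frac1f\sum_{j=1}^m(\widehat a_j-F_j(\psi))\varphi_j
\textrm{ $;$ }\psi\in\mathcal A_{\mathfrak c},
\end{displaymath}
where, with $\mathfrak a:=\sigma^2H(2H-1)$,
\begin{align*}
\widehat a_j&:=\frac1{NT}\sum_{i=1}^N\int_{X_0^i}^{X_T^i}\varphi_j(x)dx,\\
F_j(\psi)&:=\frac{\mathfrak a}{NT}\sum_{i=1}^N\int_0^T\int_0^t\varphi_j'(X_t^i)
\exp\left(\int_s^t\psi'(X_u^i)du\right)(t-s)^{2H-2}dsdt.
\end{align*}
The integral in $\widehat a_j$ is the pathwise integral $\int_0^T\varphi_j(X_s^i)dX_s^i$, evaluated by change of variable as in the proof of \cite{M}, Lemma 4.6. The estimator $\widetilde b_m^{\mathfrak c,\mathfrak l}$ of \cite{M} is a fixed point of $\Phi_m$ lying in $\mathcal A_{\mathfrak c}$ on a certain event, and is $0$ outside that event.

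\medskip\noindent
{\bf Notations:}
\begin{itemize}
\item $\langle.,.\rangle$ and $\|.\|$ refer to $\mathbb L^2(I,dx)$, and $\|\psi\|_{f^2}:=\|f\psi\|$.
\item $\Pi_m$ is the orthogonal projection onto $\mathcal S_m:={\rm span}\{\varphi_1,\dots,\varphi_m\}$, and $b_m:=\Pi_m(b_0f)/f$.
\item $\mathfrak L(m):=\sum_{j\leqslant m}\|\varphi_j\|_\infty^2$ and $\mathfrak R(m):=\sum_{j\leqslant m}\|\varphi_j'\|_\infty^2$.
\item $V(N,T):=N^{-1/2}T^{-1}+T^{2H-1}$ and $W(N,T):=N^{-1}T^{2H-2}+T^{4H-2}$.
\item $C$ is a constant, possibly changing from line to line, which is free of $m$, $N$ and $T$. We write $u\lesssim v$ for $u\leqslant Cv$.
\end{itemize}

Theorem 4.7 of \cite{M} concerns the stationary solution of Equation (\ref{sde}) under the condition
\begin{equation}\label{dissip}
b_0'(x)\leqslant-\mathfrak m<0\textrm{ $;$ }\forall x\in\mathbb R.
\end{equation}
For a family $(\varphi_j)$ as in Assumption \ref{standing} below, it asserts that
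\begin{equation}\label{claim}
\mathbb E(\|\widetilde b_m^{\mathfrak c,\mathfrak l}-b_0\|_{f^2}^2)
\leqslant2\|b_m-b_0\|_{f^2}^2+C\,\mathfrak R(m)V(N,T).
\end{equation}

Our initial purpose was to simplify the proof of this theorem. \emph{This cannot be done at full strength, because the theorem is false.} Under its own hypotheses, Theorem \ref{stationary} gives
\begin{displaymath}
\left|\mathbb E(\|\widetilde b_m^{\mathfrak c,\mathfrak l}-b_0\|_{f^2}^2)-\|b_0\|_{f^2}^2\right|
\lesssim\mathfrak R(m)V(N,T).
\end{displaymath}
Hence (\ref{claim}) holds exactly for those $m$ for which the zero estimator satisfies it. For a complete basis, it fails for every large $m$.

The bound can be recovered by changing the joint law of $(X_0,B)$. When $X_0$ is independent of $B$ and $f'$ is bounded, Theorem \ref{independent} gives (\ref{claim}) for every estimator with values in $\Phi_m(\mathcal A_{\mathfrak c})$, with $1$ in place of $2$ and the smaller quantity $W$ in place of $V$. Corollary \ref{fixed} applies this to the fixed point.

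We know of no earlier correction of (\ref{claim}), but several ingredients are borrowed. The bound on $F_j$, and the fact that $\widehat a_j$ is centered under stationarity, already appear in the proof of \cite{M}, Lemma 4.6. What we add is that they contradict (\ref{claim}). The phenomenon is a short-time counterpart of \cite{CM19}, Proposition 3.3. The work closest to our positive result is that of Amorino, Odeh and Shevchenko \cite{AOS} on particle systems. They take initial conditions independent of the noise, shrink the horizon and replace the exponential factor by $1$, which corresponds to $\Phi_m(0)$ here. Their proofs use Malliavin calculus.

Section \ref{s_basics} identifies what $\Phi_m$ estimates, whatever the joint law of $(X_0,B)$. Section \ref{s_stationary} treats the stationary solution and locates the error in \cite{M}. Section \ref{s_independent} contains the corrected bound. No result of \cite{M} is assumed.

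\section{Basics on the map $\Phi_m$}\label{s_basics}
The following assumption is in force throughout.

\begin{assumption}\label{standing}
The density $f$ is bounded on $I$, and $\mathfrak m_f:=\inf_If>0$. Moreover, $\mathfrak L(m)\lesssim\mathfrak R(m)$ for the dimensions $m$ under consideration.
\end{assumption}

\begin{example}\label{examples}
The assumption covers the setting of \cite{M}, Theorem 4.7.
\begin{enumerate}
\item By Li, Panloup and Sieber \cite{LPS}, Theorem 1.1, under (\ref{dissip}) the marginal law of the stationary solution has a continuous density with Gaussian upper and lower bounds. If in addition $b_0'$ is H\"older continuous with an exponent larger than $1-1/(2H)$, this density is $C^1$ with a bounded derivative.
\item The condition $\mathfrak L(m)\lesssim\mathfrak R(m)$ is part of \cite{M}, Assumption 4.4. The other part is the same condition for primitives of the $\varphi_j$'s. It follows from the first when the primitives vanish at $\ell$.
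\item The trigonometric basis is admissible for $m\geqslant2$, since $\mathfrak L(m)\lesssim m$ and $m-1\lesssim\mathfrak R(m)$. So is any orthonormal basis made of smooth functions with compact support in $(\ell,\mathtt r)$, since then $\|\varphi_j\|_\infty\leqslant(\mathtt r-\ell)\|\varphi_j'\|_\infty$.
\end{enumerate}
\end{example}

Since $1=\|\varphi_1\|^2\leqslant(\mathtt r-\ell)\mathfrak L(m)$, $T\leqslant1$ and $H>1/2$,
\begin{equation}\label{compare}
1\lesssim\mathfrak R(m),\quad W(N,T)\leqslant V(N,T)
\quad{\rm and}\quad W(N,T)^{1/2}\leqslant V(N,T).
\end{equation}

\begin{lemma}\label{increments}
If $dY_t=b_0(Y_t)dt+\sigma dB_t$ on $[0,T]$ and $\tau\in\{0,T\}$, then
\begin{displaymath}
\mathbb E\Big(\sup_{t\in[0,T]}|Y_t-Y_\tau|^2\Big)\lesssim(1+\mathbb E(b_0(Y_\tau)^2))T^{2H}.
\end{displaymath}
In particular, $\mathbb E(|X_T-X_0|^2)\lesssim T^{2H}$.
\end{lemma}

\begin{proof}
Set $B_T^*:=\sup_{[0,T]}|B|$. Gr\"onwall's lemma, applied forwards or backwards from $\tau$, gives
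\begin{displaymath}
\sup_{t\in[0,T]}|Y_t-Y_\tau|\leqslant e^{\|b_0'\|_\infty}(T|b_0(Y_\tau)|+2|\sigma|B_T^*).
\end{displaymath}
Now $T\leqslant T^H$, and $B_T^*$ has the law of $T^HB_1^*$, which is square integrable by Fernique's theorem. The last assertion holds because $b_0$ has linear growth.
\end{proof}

Define the mean flux through the level $x$ by
\begin{displaymath}
J_T(x):=\frac{\mathbb P(X_0\leqslant x)-\mathbb P(X_T\leqslant x)}T.
\end{displaymath}
The next proposition says that $f\Phi_m(\psi)$ estimates $\Pi_mJ_T$, whatever $\psi$ is.

\begin{proposition}\label{flux}
There is a random variable $Z_m$ such that
\begin{displaymath}
\sup_{\psi\in\mathcal A_{\mathfrak c}}\|f\Phi_m(\psi)-\Pi_mJ_T\|\leqslant Z_m
\quad\textrm{and}\quad
\mathbb E(Z_m^2)\lesssim\mathfrak R(m)W(N,T).
\end{displaymath}
\end{proposition}

\begin{proof}
As $\int_u^v\varphi_j(x)dx=\int_I\varphi_j(x)(\mathbf 1_{u\leqslant x}-\mathbf 1_{v\leqslant x})dx$, Fubini's theorem gives $\mathbb E(\widehat a_j)=\langle J_T,\varphi_j\rangle$. By independence of the copies and Lemma \ref{increments},
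\begin{displaymath}
{\rm var}(\widehat a_j)\leqslant\frac{\|\varphi_j\|_\infty^2}{NT^2}\mathbb E(|X_T-X_0|^2)
\lesssim\|\varphi_j\|_\infty^2N^{-1}T^{2H-2}.
\end{displaymath}
Since $\mathfrak a\int_0^T\int_0^t(t-s)^{2H-2}dsdt=\sigma^2T^{2H}/2$,
\begin{equation}\label{correction}
|F_j(\psi)|\leqslant\frac{\sigma^2e^{\mathfrak c}}2\|\varphi_j'\|_\infty T^{2H-1}
\textrm{ $;$ }\forall\psi\in\mathcal A_{\mathfrak c}.
\end{equation}
The $\varphi_j$'s being orthonormal, it suffices to take
\begin{displaymath}
Z_m:=\Big(\sum_{j=1}^m(\widehat a_j-\mathbb E(\widehat a_j))^2\Big)^{1/2}
+\frac{\sigma^2e^{\mathfrak c}}2\mathfrak R(m)^{1/2}T^{2H-1}.\qedhere
\end{displaymath}
\end{proof}

\section{The $\mathbb L^2$-error for the stationary solution}\label{s_stationary}
A stationary process has zero mean flux, and this determines the risk.

\begin{theorem}\label{stationary}
Assume (\ref{dissip}), and let $X$ be the stationary solution of Equation (\ref{sde}). For each $(m,N,T)$, let $\widetilde b$ be an estimator lying almost surely in $\{0\}\cup\Phi_m(\mathcal A_{\mathfrak c})$, for instance $\widetilde b_m^{\mathfrak c,\mathfrak l}$. Then $\mathbb E(\|\widetilde b\|_{f^2}^2)\lesssim\mathfrak R(m)W(N,T)$, and
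\begin{equation}\label{truth}
\left|\mathbb E(\|\widetilde b-b_0\|_{f^2}^2)-\|b_0\|_{f^2}^2\right|\lesssim\mathfrak R(m)V(N,T).
\end{equation}
Consequently, for a given $m$, $\widetilde b$ satisfies Inequality (\ref{claim}) for all $N$ and $T$ if and only if
\begin{equation}\label{criterion}
\|b_0\|_{f^2}^2\leqslant2\|b_m-b_0\|_{f^2}^2.
\end{equation}
If $(\varphi_j)$ is complete in $\mathbb L^2(I,dx)$, then (\ref{claim}) fails for every large enough $m$, even if its constant is allowed to depend on $m$.
\end{theorem}

\begin{proof}
Since $X_0$ and $X_T$ have the same law, $J_T=0$. So $\|\widetilde b\|_{f^2}\leqslant Z_m$ by Proposition \ref{flux}, which proves the first bound. Expanding the square,
\begin{displaymath}
\left|\|\widetilde b-b_0\|_{f^2}^2-\|b_0\|_{f^2}^2\right|\leqslant Z_m^2+2\|b_0\|_{f^2}Z_m.
\end{displaymath}
Taking expectations and using (\ref{compare}) gives (\ref{truth}).

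Inequalities (\ref{truth}) and (\ref{criterion}) together imply (\ref{claim}). Conversely, fix $m$, take $T=N^{-1/(4H)}$ and let $N\to\infty$. Then $V(N,T)=2N^{-(2H-1)/(4H)}\to0$, so (\ref{claim}) and (\ref{truth}) force (\ref{criterion}).

Finally, $\|b_0\|_{f^2}>0$ because $f>0$ on $I$ and $b_0$ is strictly decreasing. For a complete family, $\|b_m-b_0\|_{f^2}=\|\Pi_m(b_0f)-b_0f\|\to0$, so (\ref{criterion}) fails for large $m$.
\end{proof}

\begin{example}\label{ou}
Take $b_0(x)=-x$, $\sigma=1$, $I=[-1,1]$ and either basis of Example \ref{examples}.(3). With a two-sided $B$, the stationary solution is the Gaussian process $X_t=\int_{-\infty}^te^{-(t-u)}dB_u$ (see \cite{CKM}, Section 2). All the hypotheses of \cite{M}, Theorem 4.7 hold, and its conclusion fails. The second basis shows that the failure is not caused by jumps of the $\varphi_j$'s at the endpoints of $I$.
\end{example}

The error in \cite{M} lies in Proposition 2.4, which converts the Skorokhod integral of $\varphi(X)$ into a pathwise integral. Apply that formula to the stationary solution with $\varphi(x)=x$, and take expectations. Skorokhod integrals with respect to $B$ are centered and $\mathbb E(X_T^2-X_0^2)=0$, so it would give
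\begin{displaymath}
T\,\mathbb E(X_0b_0(X_0))=-\mathfrak a\int_0^T\int_0^t
\mathbb E\big(e^{\int_s^tb_0'(X_u)du}\big)(t-s)^{2H-2}dsdt=O(T^{2H}).
\end{displaymath}
Dividing by $T$ and letting $T\to0$, we would get $\mathbb E(X_0b_0(X_0))=0$. But taking expectations in (\ref{sde}) shows that $\mathbb E(b_0(X_0))=0$. So, with $\mu:=\mathbb E(X_0)$,
\begin{displaymath}
\mathbb E(X_0b_0(X_0))=\mathbb E[(X_0-\mu)(b_0(X_0)-b_0(\mu))]\leqslant-\mathfrak m\,{\rm var}(X_0)<0.
\end{displaymath}
The proof of that proposition discards the contribution of $X_0$ on the ground that $X_0$ is a function of $(B_t)_{t\leqslant0}$. However, the past of $B$ is not independent of its future: for $s,t>0$,
\begin{displaymath}
2\mathbb E(B_{-s}B_t)=s^{2H}+t^{2H}-(s+t)^{2H}\neq0.
\end{displaymath}

\section{An $\mathbb L^2$-error bound for an independent initial condition}\label{s_independent}
We keep the map $\Phi_m$, the loss and the function $b_m$, with $f$ still the density of $X_0$. Stationarity and (\ref{dissip}) are replaced by the following assumption.

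\begin{assumption}\label{indep}
The random variable $X_0$ is independent of $(B_t)_{t\in[0,1]}$, and $f$ belongs to $C^1(\mathbb R)$ and has a bounded derivative.
\end{assumption}

The same regularity of $f$ is used in the proof of \cite{M}, Lemma 4.6. Under the conditions of Example \ref{examples}.(1), $f$ may still be the stationary density. Only the coupling of $X_0$ and $B$ then differs from Section \ref{s_stationary}.

The next lemma adapts the classical short-time expansion by which one finds the probability current of a diffusion.

\begin{lemma}\label{current}
Under Assumption \ref{indep}, $\sup_{x\in I}|J_T(x)-b_0(x)f(x)|\lesssim T^{2H-1}$.
\end{lemma}

\begin{proof}
Fix $x\in I$, and let $Y$ be the solution which ends at $x$ at time $T$:
\begin{displaymath}
Y_t=x-\int_t^Tb_0(Y_s)ds-\sigma(B_T-B_t)\textrm{ $;$ }t\in[0,T].
\end{displaymath}
By the Cauchy--Lipschitz theorem applied to $Y-\sigma B$, the process $Y$ is a well-defined measurable function of $B$, and $X-Y$ either vanishes identically or never vanishes. So $X_T\leqslant x$ if and only if $X_0\leqslant Y_0$. Let $G$ be the distribution function of $X_0$. Since $X_0$ and $Y_0$ are independent,
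\begin{displaymath}
TJ_T(x)=\mathbb E(G(x)-G(Y_0)).
\end{displaymath}
Set $D:=\sup_{t\in[0,T]}|Y_t-x|$. By Lemma \ref{increments}, $\mathbb E(D^2)\lesssim T^{2H}$ uniformly in $x\in I$. Taylor's formula gives
\begin{displaymath}
|TJ_T(x)-f(x)\mathbb E(x-Y_0)|\leqslant\tfrac12\|f'\|_\infty\mathbb E(D^2)\lesssim T^{2H}.
\end{displaymath}
Since $B_T$ is centered,
\begin{displaymath}
|\mathbb E(x-Y_0)-Tb_0(x)|=\left|\int_0^T\mathbb E(b_0(Y_s)-b_0(x))ds\right|
\leqslant T\|b_0'\|_\infty\mathbb E(D)\lesssim T^{1+H}.
\end{displaymath}
As $T^{1+H}\leqslant T^{2H}$, the lemma follows on dividing by $T$.
\end{proof}

\begin{theorem}\label{independent}
Under Assumption \ref{indep}, every estimator $\widetilde b$ lying almost surely in $\Phi_m(\mathcal A_{\mathfrak c})$ satisfies
\begin{equation}\label{corrected}
\mathbb E(\|\widetilde b-b_0\|_{f^2}^2)\leqslant\|b_m-b_0\|_{f^2}^2+C\,\mathfrak R(m)W(N,T).
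\end{equation}
In particular, it satisfies Inequality (\ref{claim}).
\end{theorem}

\begin{proof}
Set $\overline Z_m:=Z_m+\|J_T-b_0f\|$. By Proposition \ref{flux}, Lemma \ref{current} and (\ref{compare}),
\begin{equation}\label{uniform}
\sup_{\psi\in\mathcal A_{\mathfrak c}}\|\Phi_m(\psi)-b_m\|_{f^2}\leqslant\overline Z_m
\quad{\rm and}\quad
\mathbb E(\overline Z_m^2)\lesssim\mathfrak R(m)W(N,T).
\end{equation}
Since $f\widetilde b\in\mathcal S_m$, Pythagoras' theorem yields $\|\widetilde b-b_0\|_{f^2}^2\leqslant\|b_m-b_0\|_{f^2}^2+\overline Z_m^2$.
\end{proof}

No fixed point is needed in Theorem \ref{independent}, which already applies to the explicit estimator $\Phi_m(0)$. To cover the fixed point too, one definition must be adjusted. In \cite{M} it is sought in $\mathcal S_m$, whereas $\Phi_m$ takes its values in $f^{-1}\mathcal S_m:=\{g/f:g\in\mathcal S_m\}$. (Theorem \ref{stationary} applies to either choice.) We therefore work in
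\begin{displaymath}
\mathcal E_m:=\{\psi\in f^{-1}\mathcal S_m:\|\psi'\|_\infty\leqslant\mathfrak c\},
\end{displaymath}
which contains $0$ and is closed in a finite-dimensional space.

Fix $\mathfrak l\in(0,1)$. Let $\Delta_{m,\mathfrak c}$ be the event that $\Phi_m(\mathcal E_m)\subset\mathcal E_m$, and $\Delta_{m,\mathfrak l}$ the event that $\Phi_m$ is $\mathfrak l$-Lipschitz on $\mathcal E_m$ for $\|.\|_{f^2}$. On $\Delta_m:=\Delta_{m,\mathfrak c}\cap\Delta_{m,\mathfrak l}$, Banach's theorem provides a unique fixed point $\widetilde b_m\in\mathcal E_m$. It is measurable, being the limit of the iterates of $\Phi_m$ started at $0$.

\begin{corollary}\label{fixed}
Under Assumption \ref{indep}:
\begin{enumerate}
\item The estimator $\widetilde b_m\mathbf 1_{\Delta_m}+\Phi_m(0)\mathbf 1_{\Delta_m^c}$ satisfies (\ref{corrected}).
\item If $\|b_m'\|_\infty\leqslant\mathfrak c-\eta$ with $\eta>0$, then
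\begin{displaymath}
\mathbb E(\|\widetilde b_m\mathbf 1_{\Delta_m}-b_0\|_{f^2}^2)
\leqslant\|b_m-b_0\|_{f^2}^2+C(1+\eta^{-1})\mathfrak R(m)V(N,T).
\end{displaymath}
\end{enumerate}
\end{corollary}

\begin{proof}
The first point is a special case of Theorem \ref{independent}. The risk in the second point exceeds that in the first by at most $\|b_0\|_{f^2}^2\mathbb P(\Delta_m^c)$. We bound this probability along the lines of \cite{M}, Lemma 4.6, but center $\Phi_m$ at $b_m$. For $\psi\in f^{-1}\mathcal S_m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{inverse}
\|\psi'\|_\infty\leqslant\left(\frac{\mathfrak R(m)^{1/2}}{\mathfrak m_f}
+\frac{\|f'\|_\infty\mathfrak L(m)^{1/2}}{\mathfrak m_f^2}\right)\|\psi\|_{f^2}
\lesssim\mathfrak R(m)^{1/2}\|\psi\|_{f^2}.
\end{equation}

\noindent
{\bf Step 1.} By (\ref{uniform}) and (\ref{inverse}),
\begin{equation}\label{derivative}
\sup_{\psi\in\mathcal E_m}\|\Phi_m(\psi)'-b_m'\|_\infty\leqslant C\,\mathfrak R(m)^{1/2}\overline Z_m.
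\end{equation}
Outside $\Delta_{m,\mathfrak c}$, the left-hand side exceeds $\eta$. Markov's inequality then gives $\mathbb P(\Delta_{m,\mathfrak c}^c)\lesssim\eta^{-1}\mathfrak R(m)W(N,T)^{1/2}$.

\smallskip\noindent
{\bf Step 2.} For $\psi,\chi\in\mathcal E_m$, the exponentials in $F_j(\psi)$ and $F_j(\chi)$ differ by at most $e^{\mathfrak c}T\|\psi'-\chi'\|_\infty$. Arguing as for (\ref{correction}), and then using (\ref{inverse}),
\begin{displaymath}
\|\Phi_m(\psi)-\Phi_m(\chi)\|_{f^2}\leqslant C\,\mathfrak R(m)T^{2H}\|\psi-\chi\|_{f^2}.
\end{displaymath}
So $\Delta_{m,\mathfrak l}^c$ is empty unless $C\,\mathfrak R(m)T^{2H}>\mathfrak l$, and in all cases $\mathbb P(\Delta_{m,\mathfrak l}^c)\lesssim\mathfrak R(m)T^{2H}$. Both steps and (\ref{compare}) give $\mathbb P(\Delta_m^c)\lesssim(1+\eta^{-1})\mathfrak R(m)V(N,T)$.
\end{proof}

\noindent
{\bf Remarks:}
\begin{itemize}
\item Corollary \ref{fixed}.(2) requires a condition on $b_m'$. If $\|b_m'\|_\infty>\mathfrak c$, then (\ref{derivative}) and (\ref{uniform}) show that $\mathbb P(\Delta_m)\to0$ as $W(N,T)\to0$, so the truncated estimator vanishes with probability tending to $1$. For the trigonometric basis, this happens for all large $m$ whenever $(b_0f)(\ell)\neq(b_0f)(\mathtt r)$. Otherwise, a subsequence of $(b_m)$ would be equi-Lipschitz and converge to $b_0$ in $\mathbb L^2$, hence uniformly on $I$. This is impossible because $(b_mf)(\ell)=(b_mf)(\mathtt r)$.
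\item For $T=N^{-1/(2H)}$, one has $W(N,T)=2N^{-(2H-1)/H}$. This exponent is four times the best one available for $V(N,T)$.
\item Under Assumption \ref{indep}, the projection can also be dropped. The empirical flux
\begin{displaymath}
\widehat J_T(x):=\frac1{NT}\sum_{i=1}^N(\mathbf 1_{X_0^i\leqslant x}-\mathbf 1_{X_T^i\leqslant x})
\end{displaymath}
has mean $J_T(x)$, and its integrated variance is at most $\mathbb E(|X_T-X_0|)/(NT^2)$. By Lemmas \ref{increments} and \ref{current},
\begin{displaymath}
\mathbb E(\|\widehat J_T/f-b_0\|_{f^2}^2)\lesssim N^{-1}T^{H-2}+T^{4H-2},
\end{displaymath}
which is of order $N^{-(4H-2)/(3H)}$ for $T=N^{-1/(3H)}$.
\item Theorem \ref{stationary} only concerns estimators built from $\Phi_m$. We do not decide whether some other estimator satisfies (\ref{claim}) for stationary copies.
\end{itemize}

\end{document}
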